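\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\EMTP}{\mathrm{EMTP}_2}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
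\newtheorem{ex}{Example}

\begin{document}

\title[A chi-square law for the extent of extreme events]{A chi-square law for the extent of extreme events in totally positive H\"usler--Reiss models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far an extreme event spreads through a H\"usler--Reiss graphical model. Devriendt, Echave-Sustaeta Rodr\'iguez and R\"ottger showed that, under total positivity and positive resistance curvature, the resistance radius $\sigma^2$ is a set function that encodes extremal conditional independence. We evaluate this function on a random set, the connected cluster of exceedances around an extreme site. Under total positivity and nonnegative curvature, its tail is at most a constant multiple of the $\chi^2_1$ tail. The constant depends only on the weakest edge, not on the dimension or the shape of the graph, and it tends to one at the optimal rate as the edges become strong. In this strong-edge limit we give a necessary and sufficient condition for convergence to $\chi^2_1$. It holds when the model is Markov to the graph and the curvature near the site vanishes. We also determine the tail of the cluster radius on the square lattice up to constants, and extend the strong-edge limit law to periodic networks in one and two dimensions whose curvature has arbitrary sign.
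\end{abstract}
\maketitle

\section{Introduction}

A flood or a heat wave does most damage when it covers a large connected region. A model for multivariate extremes should therefore say how far an extreme event spreads from a site where it is observed. Extremal graphical models \cite{EH} describe threshold exceedances \cite{RT} through interactions along the edges of a graph, and the H\"usler--Reiss family \cite{HR} is their standard parametric version. The usual summaries of such a model concern sets of sites fixed in advance, whereas the region hit by an event is random. Statistics for the extent of this region have been proposed for random fields \cite{CDO}. For extremal models on general graphs, we know of no result on its distribution.

Our starting point is the set function
$$
\sigma^2(I)=\tfrac12\big(\1^\top\Gamma_{I,I}^{-1}\1\big)^{-1}
$$
of a H\"usler--Reiss distribution with variogram $\Gamma$, called the resistance radius \cite{Dev}. Devriendt, Echave-Sustaeta Rodr\'iguez and R\"ottger \cite[Theorem 4.4]{DER} proved that it is submodular, and modular exactly on extremal conditional independence statements. They assume that the distribution is totally positive ($\EMTP$) and that its resistance curvature $\p=2\sigma^2\Gamma^{-1}\1$ is positive. Two known facts connect $\sigma^2$ with joint exceedances. Write $Q(t)=\PP(\chi^2_1>t)$. The extremal correlation of two sites equals $Q(\sigma^2(ij))$. Also, under the assumptions above, a half-space formula of \cite{HRSE} (see \cite[Lemma 4.3]{DER}) shows that all sites of $I$ are extreme, given that one of them is, with probability at most $e^{-\sigma^2(I)/2}$. Neither fact controls a random set, for which there can be exponentially many candidates.

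Our main result shows that the bivariate formula governs the whole event. Condition on an exceedance at a site $k$. Let $K$ be the connected cluster of exceedances that contains $k$, and let $\Kb$ consist of $K$ and its neighbors. Suppose that every edge has weight at least $1/L$ in the precision matrix, and put $\delta=\sqrt L+L$. Under $\EMTP$ and $\p\ge0$, Theorem \ref{thm:main} gives
$$
\PP\big(\sigma^2(\Kb)>t\big)\;\le\;(1+140\,\delta)\,e^{8\delta}\;\PP(\chi^2_1>t)\qquad\text{for all }t\ge0 .
$$
The number of variables, the degrees and the shape of the graph do not enter. The logarithm of the prefactor has the best possible order, both for small and for large $L$. If the model is Markov to the graph and the curvature vanishes on every set of resistance radius at most $t$ that contains $k$, then $\PP(\chi^2_1>t)$ is also a lower bound.

The second result concerns the limit $L\to0$, under the same two assumptions. Theorem \ref{thm:limit} shows that $\sigma^2(K)$ converges in law to $\chi^2_1$ if and only if one nonnegative quantity tends to zero. This quantity is the sum of two terms. One measures the curvature inside the cluster, and the other measures the failure of extremal conditional independence across its boundary. When the limit law holds it extends to all thresholds at once: as the threshold is lowered, $\sigma^2(K)$ grows as an inverse Gaussian subordinator.

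We then turn to geometric consequences. For the stationary model on $\ZZ^2$ with variogram $\gamma$ between neighbors, the cluster reaches distance $r$ with probability of order
$$
r^{-\gamma/(2\pi)}(\log r)^{-1/2},
$$
for every $\gamma>0$. The exponent is twice that of the extremal correlation. We also treat the H\"usler--Reiss elliptope of \cite{DER}, where the limit law is truncated. Finally, we give bounds for all $\EMTP$ models, with an error term that accounts for negative curvature. These yield the chi-square limit on every periodic network in one or two dimensions, with $\sigma^2$ replaced by the squared radius of a smallest enclosing ball.

The proofs draw on level-set percolation of the Gaussian free field. On metric graphs the field vanishes on the boundary of a cluster, and this leads to exact Brownian laws for resistances and capacities of clusters; see Lupu and Werner \cite{LW}, Ding and Wirth \cite{DW}, Aru, Lupu and Sep\'ulveda \cite{ALS}, and Drewitz, Pr\'evost and Rodriguez \cite{DPR}. We take the idea of an exploration martingale from this literature, and our lower bound follows an idea of Bricmont, Lebowitz and Maes \cite{BLM}. A graphical model lives on the vertices only, so its values on the boundary of a cluster undershoot the threshold. On the square lattice such undershoots have been controlled by entropic repulsion estimates, by Ding and Li \cite{DL} and recently by Bi, Gao and Li \cite{BGL}. Here we identify $\sigma^2$ as the clock of the exploration, bound the undershoot on an arbitrary weighted graph, and use a reflection inequality to turn this bound into a multiplicative estimate for the entire tail.

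\subsection*{Outline}
Section \ref{sec:prelim} collects background and defines clusters. Section \ref{sec:BM} represents the sequential observation of a H\"usler--Reiss vector by a Brownian motion. The two main results are proved in Section \ref{sec:main}, and Section \ref{sec:geom} contains the geometric consequences.

\subsection*{Notation}
As in \cite{DER}, $AB$ stands for $A\cup B$, and $\backslash I$ for the complement of $I$ in $[d]=\{1,\dots,d\}$. Inequalities between vectors are entrywise. We write $x_\pm=\max(\pm x,0)$, and $\Phi$ for the standard normal distribution function, so that $Q(t)=2\Phi(-\sqrt t)$. The expectation of $X$ on an event $F$ is $\EE[X;F]$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Threshold exceedances and H\"usler--Reiss distributions}
The facts in this subsection can be found in \cite[Sections 2 and 4.1]{DER}. A \emph{variogram} is a symmetric $d\times d$ matrix $\Gamma$ with zero diagonal such that $\x^\top\Gamma\x<0$ for all nonzero $\x\perp\1$. For nonempty $I\subseteq[d]$, define
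\begin{equation}\label{eq:FB}
\begin{pmatrix}\Theta(I)&\p(I)\\ \p(I)^\top&\sigma^2(I)\end{pmatrix}
:=\begin{pmatrix}-\Gamma_{I,I}/2&\1\\ \1^\top&0\end{pmatrix}^{-1},
\end{equation}
and omit the argument when $I=[d]$. The \emph{precision matrix} $\Theta(I)$ is positive semidefinite with kernel spanned by $\1$, and the \emph{curvature} satisfies $\1^\top\p(I)=1$. The \emph{resistance radius} satisfies
\begin{equation}\label{eq:max}
\sigma^2(I)=\max\big\{\tfrac12\x^\top\Gamma_{I,I}\x:\1^\top\x=1\big\}.
\end{equation}
It is thus increasing in $I$, with $\sigma^2(i)=0$ and $\sigma^2(ij)=\Gamma_{ij}/4$. If $J$ is the disjoint union of nonempty sets $I$ and $B$, and $M=\Theta(J)_{B,B}$, then taking Schur complements gives
\begin{equation}\label{eq:schur}
\begin{aligned}
\Theta(I)&=\Theta(J)_{I,I}-\Theta(J)_{I,B}M^{-1}\Theta(J)_{B,I},\\
\p(I)&=\p(J)_I-\Theta(J)_{I,B}M^{-1}\p(J)_B,\\
\sigma^2(I)&=\sigma^2(J)-\p(J)_B^\top M^{-1}\p(J)_B .
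\end{aligned}
\end{equation}
The H\"usler--Reiss exponent measure has density $\lambda=\lambda_{[d]}$ and marginal densities
\begin{equation}\label{eq:density}
\lambda_I(\y_I)\;\propto\;\exp\big(-\tfrac12\y_I^\top\Theta(I)\y_I-\p(I)^\top\y_I\big),\qquad \lambda_i(y)=e^{-y}.
\end{equation}
For a partition $A,B,C$ of $[d]$ into nonempty sets, \emph{extremal conditional independence} $A\perp_eB\mid C$ means that $\lambda\lambda_C=\lambda_{AC}\lambda_{BC}$. By \eqref{eq:density} this is equivalent to $\Theta_{A,B}=0$.

We fix a site $k\in[d]$ throughout. By a \emph{H\"usler--Reiss vector} we mean the vector $\Y$ with density $\lambda$ on $\{y_k>0\}$, which is written $\Y^k$ in \cite{DER}. If $\mathbf X^*$ has exponential margins and lies in the domain of attraction of the model, then $\Y$ is the limit in law of $\mathbf X^*-u\1$ given $X^*_k>u$, as $u\to\infty$. For $I\ni k$, the subvector $\Y_I$ has density $\lambda_I$ on $\{y_k>0\}$. In particular $Y_k$ is standard exponential, and $\PP(Y_i>y)\le e^{-y}$ for all $i$ and $y$. For $v\ge0$, the vector $\Y+v\1$ has the law of $\Y$ given $Y_k>v$. Hence
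\begin{equation}\label{eq:stab}
\EE\, g(\Y+v\1)\le e^{v}\,\EE\, g(\Y)\qquad\text{for all measurable }g\ge0 .
\end{equation}

\subsection{Total positivity and clusters}
The distribution is $\EMTP$ if $c_{ij}:=-\Theta_{ij}\ge0$ for all $i\ne j$ \cite{REZ}. Its graph $G$ has the edges $ij$ with $c_{ij}>0$. This graph is connected, and $\Gamma$ is its effective resistance metric for the conductances $c_{ij}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. So under $\EMTP$ and $\p\ge0$, the formulas \eqref{eq:schur} with $J=[d]$ give
\begin{equation}\label{eq:pos}
-\Theta(I)_{ij}\ge c_{ij}\ge 0\quad(i\ne j\in I),\qquad \p(I)\ge\p_I\ge0 .
\end{equation}
In particular, every $\p(I)$ is a probability vector.

We measure connectivity in a subgraph of $G$. This allows us to ignore weak edges, and to see what the Markov property contributes.

\begin{defi}[Cluster and mesh]
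Let $\Y$ be $\EMTP$, and let $H$ be a subgraph of $G$ with vertex set $[d]$ and at least one edge. The \emph{cluster} $K=K(\Y)$ is the component of $k$ in the subgraph of $H$ induced by $\{i:Y_i>0\}$. The \emph{closed cluster} $\Kb=\Kb(\Y)$ consists of $K$ and its neighbors in $H$. The \emph{mesh} of $H$ is
$$
L:=\max_{ij\in E(H)}1/c_{ij},\qquad\text{and we put}\qquad \delta:=\sqrt L+L,\qquad C_L:=(1+140\,\delta)e^{8\delta}.
$$
\end{defi}

The model is Markov to $H$ exactly when $H=G$.

\begin{ex}[Torus]\label{ex:torus}
Let $H=G$ be the nearest-neighbor graph on $(\ZZ/n\ZZ)^2$, $n\ge3$, with all conductances equal to $c$. The mesh is $1/c$, and $p_i=n^{-2}$ by symmetry. For the same reason, every vertex-transitive network has $\p>0$.
\end{ex}

\section{Sequential observation via Brownian motion}\label{sec:BM}

An \emph{exploration} is a chain of random sets $\{k\}=I_0\subset I_1\subset\dots\subset I_{d-1}=[d]$ in which the single site added to $I_n$ is a measurable function of the history $(I_0,\dots,I_n,\Y_{I_n})$. We follow the curvature-weighted mean
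$$
S(I):=\p(I)^\top\Y_I .
$$
The next result says that this mean moves as a Brownian motion with drift, and that $\sigma^2$ is its clock. No positivity assumption is needed.

\begin{prop}\label{prop:clock}
Consider an exploration of a H\"usler--Reiss vector, and put $s_n=\sigma^2(I_n)$. One can realize $\Y$ together with a filtration $(\cF_s)$ and an $(\cF_s)$-Brownian motion $W$ so that each $s_n$ is a stopping time, the history at step $n$ is $\cF_{s_n}$-measurable, and
$$
S(I_n)=X_{s_n}\quad\text{for all }n,\qquad\text{where }X_s:=Y_k+W_s-s .
$$
\end{prop}

\begin{proof}
Suppose that $I_n=I$ and $I_{n+1}=J=Ij$. Put $\theta=\Theta(J)_{jj}$, $\beta=\p(J)_j$ and
$$
\zeta=Y_j+\theta^{-1}\Theta(J)_{j,I}\Y_I .
$$
The event that the exploration begins with a given chain ending in $I,J$ is determined by $\Y_I$. So by \eqref{eq:density}, given the history, $\zeta$ is normal with mean $-\beta/\theta$ and variance $1/\theta$. By \eqref{eq:schur},
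$$
S(J)-S(I)=\beta\zeta,\qquad \sigma^2(J)-\sigma^2(I)=\beta^2/\theta .
$$
Now take independent $Y_k$, $W$ and standard normal variables $\xi_0,\xi_1,\dots$. Let $\cF_s$ be generated by $Y_k$, all $\xi_n$, and $W$ up to time $s$. We construct $\Y$ one site at a time, starting from $s_0=0$ and $S(k)=Y_k=X_0$. At step $n$ the value $s_{n+1}\ge s_n$ is $\cF_{s_n}$-measurable, so it is a stopping time. Define $Y_j$ by
$$
\zeta=(X_{s_{n+1}}-X_{s_n})/\beta\quad\text{if }\beta\neq0,\qquad \zeta=\xi_n/\sqrt\theta\quad\text{if }\beta=0 .
$$
In both cases $\zeta$ has the required law given the history, and $S(J)=X_{s_{n+1}}$.
\end{proof}

If $N$ is a stopping time of the exploration, then $s_N$ is a bounded $(\cF_s)$-stopping time. Optional stopping therefore gives
\begin{equation}\label{eq:wald}
\EE\,\sigma^2(I_N)=1-\EE\, S(I_N).
\end{equation}

We will need the survival probability of $X$, extended to negative starting points by reflection. Let $h(x,0)$ be $1$ for $x>0$, $0$ for $x=0$, and $-e^{2x}$ for $x<0$. For $r>0$ and $x\in\RR$, put
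\begin{equation}\label{eq:h}
h(x,r):=\EE\, h(x+W_r-r,0)=\Phi\Big(\frac{x-r}{\sqrt r}\Big)-e^{2x}\,\Phi\Big(\frac{-x-r}{\sqrt r}\Big).
\end{equation}
Then $|h|\le1$ and $h(-x,r)=-e^{-2x}h(x,r)$. For every $b\in\RR$, the process $h(X_s+b,t-s)$, $0\le s\le t$, is a martingale. For $x>0$, the classical first-passage formula reads
$$
h(x,r)=\PP(x+W_s-s>0\text{ for all }s\le r).
$$
So $h(\cdot,r)$ is nonnegative and increasing on $[0,\infty)$.

\begin{lemma}\label{lem:h}
The function $h$ has the following properties.
\begin{enumerate}
\item[(i)] $\int_0^\infty e^{-x}h(x,t)\,dx=Q(t)$. That is, the time at which $X$ first hits zero has law $\chi^2_1$.
\item[(ii)] $h(x,r)\le x_+\sqrt{2/(\pi r)}$ for $x\in\RR$ and $r>0$.
\item[(iii)] $h(z+2a,r)\ge h(a,r)\,(1-z_-/a)$ for $z\in\RR$, $a>0$ and $r\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$, integration by parts shows that the two terms in \eqref{eq:h} have integrals $\Phi(-\sqrt t)+\frac12e^{-t/2}$ and $-\Phi(-\sqrt t)+\frac12e^{-t/2}$ against $e^{-x}dx$. Their difference is $Q(t)$, which gives (i). For $x>0$, removing the drift gives $h(x,r)\le\PP(|W_r|<x)$, and (ii) follows.

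In (iii), the case $z\ge-a$ follows from monotonicity. If $-2a\le z<-a$, the left side is nonnegative and the right side is nonpositive. If $z<-2a$, put $x=-z-2a>0$. The claim becomes
$$
e^{-2x}h(x,r)\le(1+x/a)\,h(a,r).
$$
This follows from monotonicity when $x\le a$. When $x>a$, the motion started at $a$ reaches $x$ before $0$ with probability $(e^{2a}-1)/(e^{2x}-1)$. The strong Markov property then gives
$$
e^{-2x}h(x,r)\le\frac{1-e^{-2x}}{e^{2a}-1}\,h(a,r)\le\frac xa\,h(a,r). \qedhere
$$
\end{proof}

Part (iii) is the reflection inequality mentioned in the introduction. It shows that $\EE\,h(Z+2a,r)\ge0$ for all $r$ as soon as $\EE Z_-\le a$.

\section{The extent of a cluster via \texorpdfstring{$\sigma^2$}{the resistance radius}}\label{sec:main}

Suppose for a moment that $\Y$ were zero on $\Kb\setminus K$ and that $\p(\Kb)$ were zero on $K$. While the cluster is explored, $S$ would then stay nonnegative, and it would end at zero. So $\sigma^2(\Kb)$ would behave like the hitting time in Lemma \ref{lem:h}(i). This section controls the errors in both suppositions.

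\subsection{Values on the boundary of a cluster}

\begin{lemma}\label{lem:under}
Assume $\EMTP$ and $\p\ge0$. Let $A\ni k$ and $B$ be disjoint sets such that every site of $B$ has an $H$-neighbor in $A$. Then
\begin{equation}\label{eq:step}
0\le\sigma^2(AB)-\sigma^2(A)\le L .
\end{equation}
Moreover, conditionally on $\Y_A=\y_A>0$ and $\Y_B\le0$, we have
$$
\EE|Y_j|\le\delta\quad(j\in B),\qquad \EE\, S(AB)_-\le\delta,\qquad \Var S(AB)\le L .
$$
\end{lemma}

\begin{proof}
We may assume that $B$ is nonempty. Put $I=AB$ and $M=\Theta(I)_{B,B}$. By \eqref{eq:pos}, $M$ is the sum of a graph Laplacian on $B$ and a diagonal matrix with entries
$$
-\sum_{i\in A}\Theta(I)_{ij}\ge1/L .
$$
So all eigenvalues of $M$ are at least $1/L$. Since $\p(I)$ is a probability vector, $\p(I)_B^\top M^{-1}\p(I)_B\le L$. With \eqref{eq:schur} this proves \eqref{eq:step}.

Under the conditioning, $\mathbf U=-\Y_B$ has a density on $[0,\infty)^B$ of the form
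$$
f(\mathbf u)\propto\exp\big(-\tfrac12\mathbf u^\top M\mathbf u+\mathbf b^\top\mathbf u\big),\qquad \mathbf b=\p(I)_B+\Theta(I)_{B,A}\y_A\le\1 .
$$
Restricting a Gaussian law to a convex set does not increase the variance of a linear function \cite{BL}. Hence $\Var S(I)\le\p(I)_B^\top M^{-1}\p(I)_B\le L$.

Let $\mathbf m=\EE\,\mathbf U$, and let $f_j$ be the density of $U_j$. Integrating $\partial f/\partial u_j$ over the orthant gives
$$
(M\mathbf m)_j=b_j+f_j(0).
$$
As a marginal of a log-concave density, $f_j$ is log-concave \cite{BL}, so its hazard rate is increasing. Thus $\PP(U_j>u)\le e^{-f_j(0)u}$, and $f_j(0)\le1/m_j$. Choose $j$ with $m_j$ maximal. The Laplacian part of $M$ then makes a nonnegative contribution to $(M\mathbf m)_j$, and we get
$$
m_j/L\le(M\mathbf m)_j\le1+1/m_j .
$$
Hence $m_j^2\le Lm_j+L$, which implies $m_j\le\delta$. Finally $S(I)_-\le\p(I)_B^\top\mathbf U$, so $\EE\,S(I)_-\le\delta$.
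\end{proof}

\subsection{The chi-square bound}
The error in the second supposition is the \emph{interior weight}
$$
\Delta:=\sum_{i\in K}\p(\Kb)_i\,Y_i .
$$
Under $\EMTP$ and $\p\ge0$, we have $S(\Kb)_+\le\Delta$.

\begin{thm}\label{thm:main}
Let $\Y$ be a H\"usler--Reiss vector that satisfies $\EMTP$ and $\p\ge0$, and let $H$ have mesh $L$. Then $\sigma^2(\Kb)-L\le\sigma^2(K)\le\sigma^2(\Kb)$, and for every $t\ge0$,
$$
Q(t)-\Big(\frac8\pi\,\EE\big[\Delta;\,\sigma^2(\Kb)\le t\big]\Big)^{1/2}\;\le\;\PP\big(\sigma^2(\Kb)>t\big)\;\le\;C_L\,Q(t).
$$
\end{thm}

\begin{proof}
The first claim is \eqref{eq:step} with $A=K$ and $B=\Kb\setminus K$. We prove the two bounds in five steps.

\emph{Step 1: the exploration.} As long as some site outside $I_n$ has an $H$-neighbor $i\in I_n$ with $Y_i>0$, add the smallest such site. Let $N$ be the first step at which there is none, and afterwards add the remaining sites in increasing order. Then $I_N=\Kb$. We use the realization of Proposition \ref{prop:clock} and put $T=s_N=\sigma^2(\Kb)$. By \eqref{eq:step}, $s_{n+1}-s_n\le L$ for $n<N$.

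Let $\nu\le N$ be a stopping time that uses only the signs of the revealed values. Let $\cH_\nu$ be generated by $I_\nu$ and the positive parts $(Y_i)_+$, $i\in I_\nu$. The exploration also uses only signs. So the event that $I_\nu=AB$, with positive part $A$ and nonpositive part $B$, is either empty or equal to $\{\Y_A>0,\Y_B\le0\}$. In the latter case every site of $B$ has an $H$-neighbor in $A$. Lemma \ref{lem:under} gives
\begin{equation}\label{eq:moments}
\EE\big[(X_{s_\nu})_-\mid\cH_\nu\big]\le\delta,\qquad \Var(X_{s_\nu}\mid\cH_\nu)\le L .
\end{equation}

\emph{Step 2: the lower bound.} Let $u>0$, and stop the martingale $h(X_s,t+u-s)$ at $T\wedge t$. Parts (i) and (ii) of Lemma \ref{lem:h} give
$$
Q(t+u)\le\PP(T>t)+\sqrt{2/(\pi u)}\;\EE[\Delta;T\le t].
$$
The density of $\chi^2_1$ is decreasing, so $Q(t)-Q(t+u)\le1-Q(u)\le\sqrt{2u/\pi}$. Take $u=\EE[\Delta;T\le t]$, or let $u\to0$ if this expectation vanishes.

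\emph{Step 3: reflection.} Let $a\ge\delta$, and stop the martingale $h(X_s+2a,t-s)$ at $T\wedge t$. By Lemma \ref{lem:h}(i),
$$
\EE\big[h(X_t+2a,0);T>t\big]+\EE\big[h(X_T+2a,t-T);T\le t\big]=\EE\,h(Y_k+2a,t)\le e^{2a}Q(t).
$$
The time $T$ is $\cH_N$-measurable. By Lemma \ref{lem:h}(iii) and \eqref{eq:moments} with $\nu=N$, the second term on the left is at least $(1-\delta/a)\,\EE[h(a,t-T);T\le t]\ge0$. Therefore
\begin{equation}\label{eq:key}
\EE\big[h(X_t+2a,0);T>t\big]\le e^{2a}Q(t)\qquad\text{for all }a\ge\delta .
\end{equation}

\emph{Step 4: a first upper bound.} Let $\nu$ be the first $n$ such that $n=N$ or $s_{n+1}>t$. This stopping time uses only signs, and $\{T>t\}=\{\nu<N\}$ belongs to $\cH_\nu$. On this event, $r=t-s_\nu$ lies in $[0,L]$. Given $\cF_{s_\nu}\supseteq\cH_\nu$, the increment $X_t-X_{s_\nu}$ is normal with mean $-r$ and variance $r$. So \eqref{eq:moments} gives
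\begin{equation}\label{eq:moments2}
\EE\big[(X_t)_-\mid\cH_\nu\big]\le2\delta,\qquad \Var(X_t\mid\cH_\nu)\le2L\le2\delta^2\qquad\text{on }\{T>t\}.
\end{equation}
Take $a=4\delta$ in \eqref{eq:key}, and use $h(z+2a,0)\ge1-z_-/a$. We obtain
\begin{equation}\label{eq:crude}
\PP(T>t)\le2e^{8\delta}Q(t)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 5: removing the factor two.} Taking $a=\delta$ in \eqref{eq:key} gives
\begin{equation}\label{eq:fine}
\PP(T>t)\le e^{2\delta}Q(t)+2\,\PP(T>t,\,X_t\le0).
\end{equation}
Let $g(x)=(1+x^2/\delta^2)^{-1}$, which has integral $\pi\delta$. We claim that on $\{T>t\}$,
\begin{equation}\label{eq:cauchy}
\PP(X_t\le0\mid\cH_\nu)\le7\,\EE[g(X_t)\mid\cH_\nu].
\end{equation}
Put $\mu=\EE[X_t\mid\cH_\nu]/\delta$. By \eqref{eq:moments2} we have $\mu\ge-2$. Jensen's inequality applied to $X_t^2$ gives $\EE[g(X_t)\mid\cH_\nu]\ge1/(3+\mu^2)$. This proves \eqref{eq:cauchy} if $\mu\le2$. If $\mu>2$, Chebyshev's inequality bounds the left side of \eqref{eq:cauchy} by $2/\mu^2\le7/(3+\mu^2)$.

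It remains to bound $\EE[g(X_t);T>t]$. Since $Y_k$ is standard exponential, the density of $X_t$ is at most one. For $t\le1$ we thus get the bound $\pi\delta\le\pi\delta\,Q(t)/Q(1)$. For $t>1$, the density of $X_t$ given $\cF_{t-1}$ is at most $(2\pi)^{-1/2}<1/2$, and $\{T>t-1\}\in\cF_{t-1}$. So \eqref{eq:crude} gives
$$
\EE[g(X_t);T>t]\le\tfrac12\pi\delta\;\PP(T>t-1)\le\pi\delta\,e^{8\delta}Q(t-1).
$$
The law $\chi^2_1$ has a decreasing hazard rate, so $Q(t-1)\le Q(t)/Q(1)$. Since $\pi/Q(1)<10$, in both cases
$$
\EE[g(X_t);T>t]\le10\,\delta\, e^{8\delta}Q(t).
$$
Together with \eqref{eq:fine} and \eqref{eq:cauchy}, this proves the upper bound.
\end{proof}

\begin{ex}[Sharpness]
Let $d=2$ and $\Gamma_{12}=L$. Then $\sigma^2(\Kb)=L/4$ surely, so any valid prefactor in the upper bound is at least $1/Q(L/4)$. Both $-\log Q(L/4)$ and $\log C_L$ are of order $\sqrt L+L$ on $(0,\infty)$. Only the numerical constants in $\log C_L$ can therefore be improved.

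The curvature assumption cannot be omitted. Let $H=G$ be a star with center $k$, $m$ leaves and conductances $1/L$. Then $p_k=1-m/2$, and $\sigma^2(\Kb)=mL/4$ is unbounded for fixed $L$.
\end{ex}

\subsection{Extremal conditional independence and the limit law}
The interior weight splits as
$$
\Delta=\sum_{i\in K}p_iY_i+\sum_{i\in K}\big(\p(\Kb)_i-p_i\big)Y_i .
$$
The first sum records the curvature inside the cluster. The next result, applied with $A=K$ and $C=\Kb\setminus K$, shows that the second sum records the failure of extremal conditional independence across its boundary.

\begin{prop}\label{prop:CI}
Assume $\EMTP$ and $\p\ge0$.
\begin{enumerate}
\item[(i)] Let $A,B,C$ be a partition of $[d]$ into nonempty sets. If $A\perp_eB\mid C$, then $\p(AC)_A=\p_A$. If $\p>0$, the converse holds.
\item[(ii)] Let $H=G$, and put $\kappa(t)=\max\{\sum_{i\in I}p_i: k\in I,\ \sigma^2(I)\le t\}$. Then for all $t\ge0$,
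$$
Q(t)-2\kappa(t)^{1/4}\le\PP\big(\sigma^2(\Kb)>t\big)\le C_L\,Q(t).
$$
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:schur}, $\p(AC)_A-\p_A=-\Theta_{A,B}\Theta_{B,B}^{-1}\p_B$. This vanishes if $\Theta_{A,B}=0$. If $\p>0$, then $\Theta_{B,B}^{-1}\p_B>0$, and the converse follows from $-\Theta_{A,B}\ge0$. This proves (i).

If $H=G$, no edge joins $K$ to the complement of $\Kb$, so $\Delta=\sum_{i\in K}p_iY_i$. On $\{\sigma^2(\Kb)\le t\}$, the Cauchy--Schwarz inequality gives $\Delta^2\le\kappa(t)\sum_ip_i(Y_i)_+^2$. Since $\EE(Y_i)_+^2\le2$, we get $\EE[\Delta;\sigma^2(\Kb)\le t]\le\sqrt{2\kappa(t)}$. Now apply Theorem \ref{thm:main}, noting that $2^{1/4}\sqrt{8/\pi}<2$.
\end{proof}

For $\p>0$, the condition in (i) is also equivalent to modularity of $\sigma^2$ on $A,B,C$ \cite[Theorem 4.4]{DER}.

We now show that $\Delta$ is the only obstruction to the chi-square law as the mesh tends to zero. For $v\ge0$, let $K_v=K(\Y+v\1)$ and $\Kb_v=\Kb(\Y+v\1)$ be the clusters above the lower threshold $-v$. For $v\in\RR$, put
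$$
\tau_v=\inf\{s\ge0:X_s\le-v\}.
$$
By Lemma \ref{lem:h}(i), $\tau_0$ has law $\chi^2_1$. The process $(\tau_v-\tau_0)_{v\ge0}$ is independent of $\tau_0$. It is the inverse Gaussian subordinator with mean and variance $v$ at time $v$.

\begin{thm}\label{thm:limit}
Consider a sequence of H\"usler--Reiss vectors of arbitrary dimensions that satisfy $\EMTP$ and $\p\ge0$, with graphs $H$ whose mesh tends to zero. The following are equivalent.
\begin{enumerate}
\item[(i)] $\EE\Delta\to0$.
\item[(ii)] $\sigma^2(K)$ converges in law to $\chi^2_1$.
\item[(iii)] The finite-dimensional distributions of $(\sigma^2(K_v))_{v\ge0}$ converge to those of $(\tau_v)_{v\ge0}$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:step}, we may replace all clusters by closed clusters. Clearly (iii) implies (ii).

Assume (ii). The upper bound of Theorem \ref{thm:main} makes $\sigma^2(\Kb)$ uniformly integrable, so $\EE\,\sigma^2(\Kb)\to1$. By \eqref{eq:wald}, $\EE\,S(\Kb)\to0$. Lemma \ref{lem:under}, applied on each event $\{K=A\}$, gives $\EE\Delta\le\EE\,S(\Kb)+\delta$. This proves (i).

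Assume (i), and fix levels $0\le v_1<\dots<v_m$. Run the exploration from the proof of Theorem \ref{thm:main} with threshold $-v_1$ until it has revealed $\Kb_{v_1}$. Continue with threshold $-v_2$ until it has revealed $\Kb_{v_2}$, and so on. Realize this exploration as in Proposition \ref{prop:clock}. For each of the chosen levels $v$, the time $T_v=\sigma^2(\Kb_v)$ is a bounded stopping time with $X_{T_v}=S(\Kb_v)$. It suffices to show that $\EE|T_v-\tau_v|\to0$.

Lemma \ref{lem:under} holds conditionally on $Y_k$, so it applies to $\Y+v\1$. Together with \eqref{eq:stab}, it gives
$$
\EE(X_{T_v}+v)_-\le\delta,\qquad \EE(X_{T_v}+v)_+\le e^v\,\EE\Delta .
$$
We have $\EE\tau_u=\EE(Y_k+u)_+$ for all real $u$. So the first bound and \eqref{eq:wald} yield
$$
\EE T_v\le1+v+\delta=\EE\tau_v+\delta .
$$
Let $\epsilon>0$. On the event $\{X_{T_v}+v\le\epsilon\}$ we have $T_v\ge\tau_{v-\epsilon}$, and $\EE(\tau_v-\tau_{v-\epsilon})\le\epsilon$. By the second bound, the complementary event has probability at most $e^v\EE\Delta/\epsilon$. Hence
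$$
\EE(\tau_v-T_v)_+\le\epsilon+\big(\EE\tau_v^2\cdot e^v\,\EE\Delta/\epsilon\big)^{1/2}.
$$
The moment $\EE\tau_v^2$ is finite and does not depend on the model, so $\EE(\tau_v-T_v)_+\to0$. Finally, $\EE|T_v-\tau_v|\le\delta+2\,\EE(\tau_v-T_v)_+\to0$.
\end{proof}

\section{Geometry of extreme events}\label{sec:geom}

\subsection{The H\"usler--Reiss elliptope}
The H\"usler--Reiss elliptope of \cite[Section 5]{DER} consists of the variograms with $\sigma^2\le1$. It is studied there through the correlation matrix $R=\1\1^\top-\Gamma/(2\sigma^2)$. This matrix gives a simple criterion for the curvature to be spread out. For $\p\ge0$, put
$$
\varepsilon:=\Big(\sum_{i,j}p_ip_jR_{ij}^2\Big)^{1/2}.
$$

\begin{cor}\label{cor:ell}
Consider a sequence of H\"usler--Reiss vectors that satisfy $\EMTP$ and $\p\ge0$, with $H=G$. If $L\to0$, $\varepsilon\to0$ and $\sigma^2\to s\in(0,\infty]$, then $\sigma^2(K)$ converges in law to $\min(\chi^2_1,s)$.
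\end{cor}

\begin{proof}
Let $I$ be a set with $m=\sum_{i\in I}p_i>0$. Let $\x$ equal $\p/m$ on $I$ and zero elsewhere. By the Cauchy--Schwarz inequality, $\x^\top R\x\le\varepsilon/m$. So \eqref{eq:max} gives
$$
\sigma^2(I)\ge\tfrac12\x^\top\Gamma\x=\sigma^2(1-\x^\top R\x)\ge\sigma^2(1-\varepsilon/m).
$$
Thus $\kappa(t)\le\varepsilon\sigma^2/(\sigma^2-t)$ whenever $t<\sigma^2$, and $\kappa(t)\to0$ for each $t<s$. The claim follows from Proposition \ref{prop:CI}(ii) and $\sigma^2(\Kb)-L\le\sigma^2(K)\le\sigma^2(\Kb)\le\sigma^2$.
\end{proof}

For finite $s$, the limit has an atom of mass $Q(s)$. It corresponds to events whose resistance radius is asymptotically that of the whole system. Their probability is given by the formula for the extremal correlation of two sites.

\begin{ex}[Torus, continued]
In Example \ref{ex:torus}, $\sigma^2R$ is the pseudoinverse of $\Theta$. If $\mu_j$ are the nonzero eigenvalues of $\Theta$, then
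$$
\sigma^2=n^{-2}\sum_j\mu_j^{-1},\qquad \varepsilon^2=\sum_j\mu_j^{-2}\Big/\Big(\sum_j\mu_j^{-1}\Big)^2 .
$$
The eigenvalues are of order $c\|z\|^2/n^2$, where $z$ runs over the nonzero integer points of $(-n/2,n/2]^2$. Hence $\sigma^2\asymp(\log n)/c$ and $\varepsilon\asymp1/\log n$. Choose $c$ so that $\sigma^2=1$, which places $\Gamma$ on the boundary of the elliptope. Then $L\asymp1/\log n$. So $\sigma^2(K)$ converges to $\min(\chi^2_1,1)$, and the atom has mass $Q(1)\approx0.317$.
\end{ex}

\subsection{The square lattice}
Let
$$
a(x)=\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}\frac{1-\cos(\theta\cdot x)}{1-\frac12(\cos\theta_1+\cos\theta_2)}\,d\theta
$$
be the potential kernel of $\ZZ^2$, and let $\|\cdot\|$ be the maximum norm. Then $a=1$ at the neighbors of the origin, and $a(x)=\frac2\pi\log\|x\|+O(1)$ for $x\ne0$ \cite[Theorem 4.4.4]{LL}. For $\gamma>0$, put $\Gamma_{xy}=\gamma\, a(x-y)$. The integral formula shows that this is a variogram on every finite set. These variograms define a stationary Brown--Resnick model \cite{KSH}, and a field $(Y_x)$ with $k=0$. Let $K$ be its nearest-neighbor cluster, and put $\rad K=\sup_{x\in K}\|x\|$.

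\begin{cor}\label{cor:plane}
For every $\gamma>0$, with constants that depend only on $\gamma$,
$$
\PP(\rad K\ge r)\asymp r^{-\gamma/(2\pi)}(\log r)^{-1/2}\qquad(r\ge2).
$$
As $\gamma\to0$, the variable $\frac\gamma\pi\log(1+\rad K)$ converges in law to $\chi^2_1$.
\end{cor}

\begin{proof}
Take $c=1/(2\gamma)$ in Example \ref{ex:torus}. The torus variogram is a Riemann sum for $\Gamma_{xy}$ and converges to it as $n\to\infty$. By \eqref{eq:FB}, $\Theta(I)$ and $\p(I)$ converge for every finite $I\subset\ZZ^2$. So \eqref{eq:pos} passes to the limit. On every box the model satisfies $\EMTP$, has nonnegative curvature, and has mesh at most $2\gamma$ along the lattice edges. If $I$ contains a site $i$ and its four neighbors, then $\p(I)_i=n^{-2}$ on the torus by \eqref{eq:schur}. Hence $\p(I)_i=0$ in the limit.

Fix $t$. A set $I\ni0$ with $\sigma^2(I)\le t$ lies in the finite set $\{x:\Gamma_{0x}\le4t\}$. Accordingly we put $\sigma^2=\infty$ on infinite sets. Choose a box that contains this finite set in its interior. The event $\{\sigma^2(\Kb)\le t\}$ is the same whether the cluster is formed in the box or in $\ZZ^2$, and $\Delta=0$ on it. Theorem \ref{thm:main} gives
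\begin{equation}\label{eq:plane}
Q(t)\le\PP\big(\sigma^2(\Kb)>t\big)\le C_{2\gamma}\,Q(t)\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $K$ is almost surely finite.

Let $I\ni0$ be connected with $\rad I=r\ge1$. Since $\p(I)$ is a probability vector,
$$
\sigma^2(I)=\tfrac12\p(I)^\top\Gamma_{I,I}\p(I)\le\tfrac12\max_{x,y\in I}\Gamma_{xy}\le\frac\gamma\pi\log r+O(\gamma).
$$
Conversely, choose $x_0,\dots,x_r\in I$ with $\|x_m\|=m$, and put uniform weights on these points in \eqref{eq:max}. This gives
$$
\sigma^2(I)\ge\frac{\gamma}{\pi(r+1)^2}\sum_{l\ne m}\log|l-m|-O(\gamma)\ge\frac\gamma\pi\log r-O(\gamma).
$$
Hence $\sigma^2(\Kb)=\frac\gamma\pi\log(1+\rad K)+O(\gamma)$, with an absolute implied constant. Both claims now follow from \eqref{eq:plane}, because $Q(t)\asymp(1+t)^{-1/2}e^{-t/2}$ and $C_{2\gamma}\to1$ as $\gamma\to0$.
\end{proof}

For comparison, the extremal correlation at distance $r$ is $Q(\Gamma_{0x}/4)\asymp r^{-\gamma/(4\pi)}(\log r)^{-1/2}$.

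\subsection{Curvature of arbitrary sign}
In a network whose sites are not all alike, some entries of $\p$ are often negative. The appropriate measure of extent is then
$$
\rho^2(I):=\max\big\{\tfrac12\x^\top\Gamma_{I,I}\x:\x\ge0,\ \1^\top\x=1\big\}.
$$
If the entries of $\Gamma$ are viewed as squared Euclidean distances, this is the squared radius of the smallest ball that contains $I$. It equals $\sigma^2(I)$ when $\p(I)\ge0$. For a probability vector $\q$ on $[d]$, put
$$
\eta:=\tfrac12\max_i\big|(\Gamma\q)_i-(\Gamma\q)_k\big|,\qquad
\kappa_\q(t):=\max\Big\{\sum_{i\in I}q_i:k\in I,\ \rho^2(I)\le t\Big\}.
$$
If $\p\ge0$, the choice $\q=\p$ gives $\eta=0$.

\begin{thm}\label{thm:general}
Let $\Y$ be a H\"usler--Reiss vector that satisfies $\EMTP$, and let $H=G$. For every probability vector $\q$ and every $t\ge0$,
\begin{align*}
\PP\big(\rho^2(\Kb)>t+2\eta\big)&\le e^{\eta}\,C_L\,Q(t),\\
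\PP\big(\rho^2(\Kb)>t\big)&\ge e^{-\eta}\,Q(t+2\eta)-2\kappa_\q(t+4\eta)^{1/4}.
\end{align*}
\end{thm}

\begin{proof}
Let $\w=\frac12(\Gamma\q-(\Gamma\q)_k\1)$ and $\Z=\Y+\w$. By \eqref{eq:FB}, $\frac12\Theta\Gamma=\p\1^\top-\mathrm{Id}$, so $\Theta\w=\p-\q$. Hence $Z_k=Y_k$, and $\Z$ has density proportional to $\exp(-\frac12\z^\top\Theta\z-\q^\top\z)$ on $\{z_k>0\}$. For $I\ni k$, define
$$
\q(I)=\q_I-\Theta_{I,\backslash I}\Theta_{\backslash I,\backslash I}^{-1}\q_{\backslash I},\qquad
\omega(I)=\q_{\backslash I}^\top\Theta_{\backslash I,\backslash I}^{-1}\q_{\backslash I},\qquad
s(I)=\omega(k)-\omega(I).
$$
Then $s(k)=0$. For sets that contain $k$, the relations \eqref{eq:schur}, \eqref{eq:stab}, \eqref{eq:pos} and the form of the densities in \eqref{eq:density} hold with $(\Z,\q,s)$ in place of $(\Y,\p,\sigma^2)$. The proofs of Proposition \ref{prop:clock}, Lemma \ref{lem:under} and Theorem \ref{thm:main} use nothing else about the model. In Proposition \ref{prop:CI}(ii), the bound $\EE(Y_i)_+^2\le2$ becomes $\EE(Z_i)_+^2\le2e^\eta$. Therefore
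\begin{equation}\label{eq:Z}
Q(t)-2e^{\eta/4}\max_{I\ni k,\ s(I)\le t}\Big(\sum_{i\in I}q_i\Big)^{1/4}\le\PP\big(s(\Kb(\Z))>t\big)\le C_L\,Q(t).
\end{equation}

Next we compare $s$ with $\rho^2$. Let $\x$ be a probability vector supported on $I$, and put $\mathcal E(\x)=-\frac12(\x-\q)^\top\Gamma(\x-\q)$. Extend $\q(I)$ by zeros. Then $\q-\q(I)=\Theta\mathbf g$, where $\mathbf g_I=0$ and $\mathbf g_{\backslash I}=\Theta_{\backslash I,\backslash I}^{-1}\q_{\backslash I}$. The vector $\z=\x-\q(I)$ is orthogonal to $\1$ and to $\mathbf g$. Using $\frac12\Gamma\Theta=\1\p^\top-\mathrm{Id}$, we find
$$
\mathcal E(\x)=-\tfrac12\z^\top\Gamma\z+\mathbf g^\top\Theta\mathbf g=-\tfrac12\z^\top\Gamma\z+\omega(I).
$$
So the minimum of $\mathcal E$ over such $\x$ is $\omega(I)$, attained at the probability vector $\q(I)$. The case $I=\{k\}$ gives $\omega(k)=(\Gamma\q)_k-\frac12\q^\top\Gamma\q$. Expanding $\mathcal E$ now shows that
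$$
\tfrac12\x^\top\Gamma\x=\omega(k)-\mathcal E(\x)+2\x^\top\w .
$$
Maximizing over $\x$ yields $|\rho^2(I)-s(I)|\le2\eta$.

Since $|w_i|\le\eta$, we have $\Kb(\Y)\subseteq\Kb(\Z+\eta\1)$ and $\Kb(\Z)\subseteq\Kb(\Y+\eta\1)$. With \eqref{eq:stab} for $\Z$ and for $\Y$, this gives
\begin{align*}
\PP\big(\rho^2(\Kb(\Y))>t+2\eta\big)&\le e^\eta\,\PP\big(s(\Kb(\Z))>t\big),\\
\PP\big(s(\Kb(\Z))>t+2\eta\big)&\le e^\eta\,\PP\big(\rho^2(\Kb(\Y))>t\big).
\end{align*}
Both claims follow from \eqref{eq:Z}, because $s(I)\le t+2\eta$ implies $\rho^2(I)\le t+4\eta$.
\end{proof}

\begin{cor}\label{cor:periodic}
Let $m\in\{1,2\}$. Fix a connected, locally finite graph with positive conductances on which $\ZZ^m$ acts freely, preserving conductances, with finitely many orbits. Let $\Theta$ be $1/\gamma$ times the Laplacian of its quotient by $n\ZZ^m$, and let $H=G$. Then for every $t\ge0$,
$$
\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \big|\PP(\rho^2(\Kb)>t)-\PP(\chi^2_1>t)\big|=0 .
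$$
\end{cor}

\begin{proof}
The mesh is $O(\gamma)$. Let $\q$ be uniform, so that $\Gamma\q$ is constant on orbits. Since $\Gamma$ is a resistance metric, $|(\Gamma\q)_i-(\Gamma\q)_j|\le\Gamma_{ij}\le L$ for adjacent sites. The number of orbits is fixed and the graph is connected, so $\eta=O(\gamma)$ uniformly in $n$.

Label the translates of a fundamental domain by $(\ZZ/n\ZZ)^m$. Edges join cells at distance at most some $b$. The edges that leave the boxes of cells of radius $b,2b,3b,\dots$ around $k$ form disjoint cutsets, and the $j$th of them has total conductance $O(j/\gamma)$. By the Nash-Williams inequality \cite[Chapter 2]{LP}, $\Gamma_{ik}$ is at least the sum of the reciprocal conductances of those cutsets that separate $i$ from $k$. Thus $\Gamma_{ik}$ tends to infinity with the distance from $k$, uniformly in $n$.

We have $\rho^2(I)\ge\Gamma_{ik}/4$ for $i,k\in I$. So for fixed $\gamma$, the sets in the definition of $\kappa_\q(t+4\eta)$ have bounded size, and $\kappa_\q(t+4\eta)\to0$ as $n\to\infty$. Theorem \ref{thm:general} and the continuity of $Q$ complete the proof.
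\end{proof}

\end{document}
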